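# Scheduling with Earliness and Tardiness Penalties when Windows Are Nested

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the non-preemptive single machine problem of minimizing a nondecreasing function of maximum earliness and maximum tardiness. In the absence of hard release times and deadlines, Ferris and Vlach reduced it to a one-dimensional minimization and an NP-hard maximum lateness problem. For integer data with arbitrary hard release times and deadlines, we reduce it to one-dimensional minimizations alone, using $2^{O(k)}n^{O(1)}$ operations. Here $k$ bounds the number of jobs whose windows surround those of any one job by more than their own processing time on both sides; jobs of one freely chosen length are not counted. The case $k=0$ contains the agreeable and the equal-length instances, and it doubles the range of window lengths allowed by Hoogeveen. If the margin is raised to a fixed multiple $c>1$ of the processing time, the case $k=0$ becomes NP-hard. The reduction then takes $n^{O(\log 2q)}$ operations, where $q$ is the ratio of the longest to the shortest processing time. Under the Exponential Time Hypothesis this exponent is optimal up to a factor $O(\log\log q)$.

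## 1 Introduction

When starting early and finishing late are both costly, the order of the jobs and their timing must be chosen together. The order is easy to find if no job's target window lies strictly inside that of another. In this paper we study how much nesting of windows can be permitted before the problem becomes hard.

The jobs of $N:=\{1,\dots,n\}$, $n\ge2$, are to be processed on one machine. Job $j$ has a processing time (or length) $p_j>0$, a target start time $r_j$ and a due date $d_j>r_j$. It also has a hard release time $\rho_j\ge-\infty$ and a hard deadline $\delta_j\le+\infty$. All finite data are integers.

A schedule $\sigma$ gives the jobs real start times $S_j$ and completion times $C_j=S_j+p_j$ so that no two jobs overlap. The order in which it runs the jobs is its *sequence*. We write $X$ for the set of schedules with $[S_j,C_j]\subseteq[\rho_j,\delta_j]$ for all $j$. The maximum earliness and maximum tardiness are

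$$E(\sigma):=\max_j\max\{0,r_j-S_j\},\qquad T(\sigma):=\max_j\max\{0,C_j-d_j\}.$$

The problem is

$$\min_{\sigma\in X} f(\sigma):=\psi\big(g(E(\sigma)),h(T(\sigma))\big),\tag{1}$$

where $g,h:\mathbb R_+\to\mathbb R_+\cup\{+\infty\}$ are nondecreasing, and $\psi$, with values in $\mathbb R\cup\{+\infty\}$, is nondecreasing in both arguments.

Fix a rational $c\ge1$. We say that job $j$ *$c$-encloses* job $i$ if

$$\big(r_j+cp_j<r_i\ \text{ or }\ \rho_j+cp_j<\rho_i\big)\quad\text{and}\quad\big(d_i<d_j-cp_j\ \text{ or }\ \delta_i<\delta_j-cp_j\big).$$

If all jobs have the same hard window, finite or not, only the inequalities in $r$ and $d$ matter. Our measure of nesting is

$$k_c:=\min_{\bar p}\ \max_{i\in N}\ \big|\{j\mid p_j\ne\bar p\text{ and } j\ c\text{-encloses } i\}\big|.\tag{2}$$

The main result, Theorem 9, reduces (1) to one-dimensional minimizations in $2^{O(k_1)}n^{O(1)}$ operations. It also gives a bound for each $c>1$. The following examples relate this to earlier work. In each of them the jobs have a common hard window.

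**Example 1** Ferris and Vlach [FV90, Theorem 7], extending [Sid77, AGS81], treated the case $\rho_j=-\infty$, $\delta_j=+\infty$. Let $\Delta$ be the optimal value of the maximum lateness problem $1|r_j|L_{\max}$. They showed that, for $\Delta>0$, an optimal schedule of that problem solves (1) when moved earlier by a minimizer of $\psi(g(x),h(\Delta-x))$ on $[0,\Delta]$.

Finding that schedule is NP-hard. The polynomial cases they list are agreeable data ($r_i<r_j$ implies $d_i\le d_j$) and equal processing times, for which see [Sim78, GJST81]. Both have $k_1=0$.

**Example 2** Garey et al. [GTW88] assumed $d_j-r_j=p_j$. Hoogeveen [Hoo96] considered a machine available from time zero and assumed that $A\le d_j-r_j\le A+p_j$ for a constant $A$. He gave polynomial algorithms for functions of maximum promptness $\max_j(r_j-S_j)$ and maximum lateness $\max_j(C_j-d_j)$ when the function is linear or idle time is forbidden.

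If $j$ 1-encloses $i$, then $d_j-r_j>d_i-r_i+2p_j$. Hence $k_1=0$ already under the weaker condition

$$A\le d_j-r_j\le A+2p_j\quad\text{for all }j\in N.\tag{3}$$

We shall see that replacing 2 by any larger constant makes the problem NP-hard.

**Example 3** Lazarev and Arkhipov [LA16] solved $1|r_j|L_{\max}$ in polynomial time when the jobs can be numbered so that $d_j$ is nondecreasing and $d_j-\alpha p_j-\beta r_j$ is nonincreasing, for some $\alpha\in[0,1]$ and $\beta\ge0$. Vakhania's polynomial class of embedded jobs (see [VWRP24, Section 3.1]) requires, among other things, that $d_j-r_j-p_j\le d_i-r_i-p_i$ whenever $r_j<r_i$ and $d_i<d_j$. In both classes such a nested pair satisfies $d_j-d_i\le p_j$, so again $k_1=0$.

**Example 4** Mallem, Hanen and Munier Kordon [MHM24] proved that $1|r_j|L_{\max}$ is fixed-parameter tractable in the *proper level*, even with precedence constraints. The proper level is the largest number of windows that contain one window strictly at both ends.

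Clearly $k_1$ is at most the proper level, and it can be much smaller. For $n\ge3$, the data $p_j=n+j$, $r_j=-2j$, $d_j=2j$ have proper level $n-1$ and lie in none of the earlier classes above, yet they satisfy (3).

We do not treat precedence constraints, or tractable cases that rest on arithmetic relations between several lengths, such as $p_j\in\{1,p\}$. Our polynomial has high degree, and the cited algorithms remain faster on their own classes.

The main new step is Lemma 6, which shows that the jobs can be run almost in the order of the midpoints of their windows. Dynamic programming over a restricted family of prefixes is a known technique; see [Bal99, MHM24]. The geometric count in Lemma 5 follows van Bevern et al. [BNS17, Lemma 4.2]. Lemma 7 adapts Baptiste's decomposition for jobs of equal length [Bap99].

## 2 The general problem

Let $k:=k_c$ and let $\bar p\in\{p_1,\dots,p_n\}$ attain the minimum in (2). Let $F$ be the set of jobs of length $\bar p$, and let $J:=N\setminus F$. Write $N_i$ for the set of jobs in $J$ that $c$-enclose $i$, so that $|N_i|\le k$. With $q:=p_{\max}/p_{\min}$, define

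$$K:=\begin{cases}1&\text{if }c=1,\\ 2+\lceil c\rceil\lceil\log_2(cq)\rceil&\text{if }c>1.\end{cases}$$

Running times count arithmetic operations on rationals of polynomial length.

For real $x,y$ put

$$R_j:=\max\{\rho_j,r_j-x\},\qquad D_j:=\min\{\delta_j,d_j+y\},\qquad m_j:=(R_j+D_j)/2.$$

A schedule *fits* $(x,y)$ if every job $j$ runs within $[R_j,D_j]$. For $x,y\ge0$ this means that $\sigma\in X$, $E(\sigma)\le x$ and $T(\sigma)\le y$. By considering which terms attain $R_i$ and $D_i$, we see that

$$R_j+cp_j<R_i\ \text{ and }\ D_i<D_j-cp_j\quad\Longrightarrow\quad j\ c\text{-encloses }i.\tag{4}$$

The *midpoint order* sorts $N$ lexicographically by $(m_j,j)$. Let $\mathcal P(x,y)$ consist of the sets $P\subseteq J$ such that

$$\big|\big(P\,\triangle\,(L_0\cap J)\big)\setminus(N_i\cup N_{i'})\big|\le2K$$

for some initial segment $L_0$ of the midpoint order and some $i,i'\in N$. Here $\triangle$ is symmetric difference. This family has at most $4^k(n+1)^{2K+3}$ members, and it depends on $(x,y)$ only through the midpoint order.

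A sequence is *regular* at $(x,y)$ if each of its prefixes meets $J$ in a member of $\mathcal P(x,y)$. Write $p(P):=\sum_{j\in P}p_j$. In a regular sequence, the total length of any run of consecutive jobs belongs to

$$\Lambda(x,y):=\{p(P')-p(P)+l\bar p\mid P,P'\in\mathcal P(x,y),\ l=0,\dots,n\}.$$

We need four lemmas.

**Lemma 5** *For any schedule and any time $t$, at most $K$ jobs satisfy $t-cp_j\le S_j<t$, and at most $K$ jobs satisfy $t<C_j\le t+cp_j$.*

**Proof** By symmetry it suffices to prove the first claim. Let $u_1>\dots>u_\nu>0$ be the values of $t-S_j$ for the jobs in question. The $l$th job has length at least $u_l/c$ and ends no later than the next one starts, so $u_{l+1}\le(1-1/c)u_l$. For $c=1$ this forces $\nu\le1$. For $c>1$ and $\nu\ge2$ we have

$$p_{\min}<u_{\nu-1}\le(1-1/c)^{\nu-2}\,c\,p_{\max}.$$

Since $(1-1/c)^{\lceil c\rceil}<1/2$, it follows that $\nu\le K$. □

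**Lemma 6** *If some schedule fits $(x,y)$, then some schedule whose sequence is regular at $(x,y)$ fits $(x,y)$.*

**Proof** The proof has three parts. We first use a fitting schedule to label the jobs. We then sort the schedule approximately by label, and finally compare the labels with the midpoints.

For real $\mu$ let

$$w(\mu):=\min_i\max\{\mu-R_i,\,D_i-\mu\},\qquad a(\mu):=\mu-w(\mu),\qquad b(\mu):=\mu+w(\mu).$$

Thus $I(\mu):=[a(\mu),b(\mu)]$ is the shortest interval centered at $\mu$ that contains the window $[R_i,D_i]$ of some job. Call one such job $i(\mu)$. The function $w$ is positive and 1-Lipschitz, so $a$ and $b$ are continuous and nondecreasing. Also $I(m_j)\subseteq[R_j,D_j]$ for every $j$.

Take a fitting schedule. We choose labels $\mu_j$ such that

$$I(\mu_j)\subseteq[R_j,D_j],\tag{5}$$

$$a(\mu_j)-cp_j\le S_j,\qquad C_j\le b(\mu_j)+cp_j,\tag{6}$$

$$j\ c\text{-encloses }i(\mu)\text{ for every }\mu\text{ strictly between }\mu_j\text{ and }m_j.\tag{7}$$

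If $\mu_j:=m_j$ satisfies (6), we make that choice. Otherwise we may suppose, by symmetry, that $a(m_j)>S_j+cp_j$. Let $\mu_j<m_j$ be the largest $\mu$ with $a(\mu)=S_j+cp_j$; it exists because $a$ is continuous and $a(\mu)\le\mu$. Then $a(\mu_j)\ge R_j$ and $b(\mu_j)\le b(m_j)\le D_j$, which gives (5). Since $b(\mu_j)\ge a(\mu_j)\ge C_j$, we have (6). For $\mu_j<\mu<m_j$,

$$a(\mu)>R_j+cp_j,\qquad b(\mu)\le b(m_j)=R_j+D_j-a(m_j)<D_j-cp_j,$$

so (7) follows from (4).

For the second part, keep the labels fixed and order the jobs lexicographically by $(\mu_j,j)$. Among the fitting schedules that satisfy (6), choose one with the fewest inversions of this order. For $1\le t\le n$, let $Q$ be the set of its first $t$ jobs and $L$ the set of the first $t$ jobs in label order. We claim that

$$|Q\setminus L|=|L\setminus Q|\le K.\tag{8}$$

Let $\ell$ be the last member of $L$ and put $\mu:=\mu_\ell$. By (6), every $j\notin L$ has $S_j\ge a(\mu)-cp_j$, and every $i\in L$ has $C_i\le b(\mu)+cp_i$. Suppose that (8) fails. By Lemma 5, some job of $Q\setminus L$ starts no earlier than $a(\mu)$, and some job of $L\setminus Q$ ends no later than $b(\mu)$. The former precedes the latter. Hence some job $j\notin L$ is directly followed in the sequence by a job $i\in L$, with both running inside $I(\mu)$.

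Interchange these two jobs, so that $i$ starts at the old $S_j$ and $j$ ends at the old $C_i$. Job $i$ moves earlier, but starts no earlier than $a(\mu)\ge a(\mu_i)\ge R_i$. Job $j$ moves later, but ends no later than $b(\mu)\le b(\mu_j)\le D_j$. The new schedule fits, satisfies (6), and has one inversion fewer. This contradiction proves (8).

For the third part, let $L_0:=\{j\mid(m_j,j)\le(\mu,\ell)\}$, an initial segment of the midpoint order. If $j\in L\triangle L_0$, then $\mu_j\ne m_j$ and $\mu$ lies in the closed interval between them. For a sufficiently small $\varepsilon>0$, the interior of each of these finitely many intervals contains $\mu-\varepsilon$ or $\mu+\varepsilon$. By (7),

$$(L\triangle L_0)\cap J\subseteq N_{i(\mu-\varepsilon)}\cup N_{i(\mu+\varepsilon)}.$$

Since $|Q\triangle L|\le2K$ by (8), we conclude that $Q\cap J\in\mathcal P(x,y)$. □

**Lemma 7** *For rational $x,y$, in $2^{O(k)}n^{O(K)}$ operations one can find a fitting schedule whose sequence is regular at $(x,y)$, or establish that no schedule fits $(x,y)$.*

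**Proof** Write $\mathcal P:=\mathcal P(x,y)$ and $\Theta:=\{R_i+\lambda\mid i\in N,\ \lambda\in\Lambda(x,y)\}$. If a schedule fits, take the one given by Lemma 6 and start each job as early as the sequence and the times $R_j$ allow. All start and completion times then lie in $\Theta$.

List $F$ as $j_1,j_2,\dots$ by nondecreasing $D_j$. For $P\subseteq Q$ in $\mathcal P$, $s\le e$ in $\Theta$ and $0\le l\le|F|$, let $\Phi_l(P,s,Q,e)$ assert that the jobs of

$$(Q\setminus P)\cup\{j_u\mid u\le l,\ s-\bar p<R_{j_u}\le e\}$$

have a schedule with the following properties:

- each job $j$ runs within $[s,e]\cap[R_j,D_j]$, and starts and ends at times in $\Theta$;
- $P$ together with the jobs of $J$ in any prefix is a member of $\mathcal P$.

It suffices to decide $\Phi_{|F|}(\emptyset,\min\Theta,J,\max\Theta)$ and to produce a witness.

The assertion $\Phi_0(P,s,Q,e)$ says that $(Q,e)$ is reachable from $(P,s)$ in the following digraph on $\mathcal P\times\Theta$. There is an arc from $(P',t)$ to $(P',t')$ when $t<t'$. There is an arc from $(P',t)$ to $(P'\cup\{j\},t+p_j)$ when $j\in J\setminus P'$ and $[t,t+p_j]\subseteq[R_j,D_j]$.

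Now let $l\ge1$ and $j:=j_l$. If $R_j\notin(s-\bar p,e]$, then $\Phi_l(P,s,Q,e)$ is the same assertion as $\Phi_{l-1}(P,s,Q,e)$. Otherwise we claim that it holds if and only if

$$\Phi_{l-1}(P,s,P',t)\quad\text{and}\quad\Phi_{l-1}(P',t+\bar p,Q,e)\tag{9}$$

hold for some $P'\in\mathcal P$ with $P\subseteq P'\subseteq Q$ and some $t$ with $t,t+\bar p\in\Theta$ and $[t,t+\bar p]\subseteq[s,e]\cap[R_j,D_j]$.

The two ranges of release times in (9) are $(s-\bar p,t]$ and $(t,e]$, which partition $(s-\bar p,e]$. Thus witnesses for (9), with $j$ inserted at time $t$, give a witness for $\Phi_l$.

Conversely, take a witness for $\Phi_l$ in which the start time $t$ of $j$ is largest. Suppose that a job $i\in F$ with $R_i\le t$ follows $j$. The two jobs have equal length and $D_i\le D_j$, so they could exchange places, contrary to the choice of $t$. Hence the other jobs of $F$ in the witness precede $j$ exactly when they are released by time $t$. Cutting the witness at $j$ gives (9).

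The recursion takes a number of operations polynomial in $n$, $|\mathcal P|$ and $|\Theta|$, and a witness is recovered by tracing it back. □

We next let $(x,y)$ vary. Let $\pi$ be the sequence of a schedule in $X$. When $i=j$ or $i$ precedes $j$ in $\pi$, let $\lambda_{ij}$ be the total length of the jobs from $i$ to $j$ inclusive. With inner maxima over all such pairs, define

$$\alpha_\pi:=\max\{0,\max(r_i+\lambda_{ij}-\delta_j)\},\qquad\beta_\pi:=\max\{0,\max(\rho_i+\lambda_{ij}-d_j)\},$$

$$\gamma_\pi:=\max(r_i+\lambda_{ij}-d_j),\qquad\Delta_\pi:=\max\{\gamma_\pi,\alpha_\pi+\beta_\pi\}.$$

Let $\sigma(\pi,x,y)$ run the jobs in the order $\pi$, each as early as the times $R_j$ allow. In this schedule $C_j=\max_i(R_i+\lambda_{ij})$. So some schedule with sequence $\pi$ fits $(x,y)$ exactly when $R_i+\lambda_{ij}\le D_j$ for all pairs, and then $\sigma(\pi,x,y)$ does. The inequalities $\rho_i+\lambda_{ij}\le\delta_j$ hold because $\pi$ comes from $X$. The points of $\mathbb R_+^2$ fitted by a schedule with sequence $\pi$ therefore form the set

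$$Z_\pi=\{(x,y)\mid x\ge\alpha_\pi,\ y\ge\beta_\pi,\ x+y\ge\gamma_\pi\}.\tag{10}$$

Let $Z$ be the set of points of $\mathbb R_+^2$ fitted by some schedule.

**Lemma 8** *In $2^{O(k)}n^{O(K)}$ operations one can compute a set $\Pi$ of sequences of schedules in $X$ such that $Z=\bigcup_{\pi\in\Pi}Z_\pi$.*

**Proof** By the cells of a family of lines we mean the vertices, open edges and open regions into which it divides the plane. A family of $\nu$ rational lines has $O(\nu^2)$ cells, and a rational point in each can be found with polynomially many operations.

At every point, $m_j$ equals one of at most four affine functions of $(x,y)$. Draw the lines $x=r_j-\rho_j$ and $y=\delta_j-d_j$ when these values are finite, and every line along which two distinct such functions, of the same job or of different jobs, agree. The midpoint order, and hence $\Lambda(x,y)$, is constant on each of the $O(n^4)$ cells. We can therefore compute the union $\Lambda^*$ of all the sets $\Lambda(x,y)$.

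Let $\Gamma$ consist of $0$ and all finite numbers $u+\lambda-v$ with $u\in\{r_i,\rho_i\}$, $v\in\{d_j,\delta_j\}$, $i,j\in N$ and $\lambda\in\Lambda^*$. Its size is $2^{O(k)}n^{O(K)}$. Consider a second family, formed by the lines $x=\gamma$, $y=\gamma$ and $x+y=\gamma$ for $\gamma\in\Gamma$. If $\pi$ is regular at some point, then $\alpha_\pi,\beta_\pi,\gamma_\pi\in\Gamma$. By (10), $Z_\pi$ is then a union of cells of this family.

Apply Lemma 7 at one point of each of these cells that lies in $\mathbb R_+^2$, and let $\Pi$ be the set of sequences returned. Clearly $Z_\pi\subseteq Z$ for $\pi\in\Pi$.

Now let $(x,y)\in Z$. By Lemma 6, $(x,y)\in Z_{\pi'}$ for a sequence $\pi'$ regular at $(x,y)$, so the whole cell of $(x,y)$ lies in $Z$. The test in that cell therefore returned a sequence $\pi$ regular at the test point. The set $Z_\pi$ meets the cell, and so contains it. □

We can now prove the main result.

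**Theorem 9** *Fix a rational $c\ge1$. For any instance with integer data and arbitrary hard release times and deadlines, a set $\Pi$ of sequences with the following properties can be computed in $2^{O(k_c)}n^{O(K)}$ operations. It does not depend on $\psi$, $g$ or $h$. It is empty exactly when $X$ is empty. Otherwise*

$$\inf_{\sigma\in X}f(\sigma)=\min_{\pi\in\Pi}\ \inf_{\alpha_\pi\le x\le\Delta_\pi-\beta_\pi}\psi\big(g(x),h(\Delta_\pi-x)\big),\tag{11}$$

*and one side is attained if and only if the other is. If $(\pi,x^*)$ attains the right side, then $\sigma(\pi,x^*,\Delta_\pi-x^*)$ solves (1). For $c=1$ the number of operations is $2^{O(k_1)}n^{O(1)}$.*

**Proof** Take $\Pi$ from Lemma 8. It is empty exactly when $Z$ is, that is, when $X$ is.

Let $\pi\in\Pi$ and $\alpha_\pi\le x\le\Delta_\pi-\beta_\pi$. By (10), $(x,\Delta_\pi-x)\in Z_\pi$. Thus $\sigma(\pi,x,\Delta_\pi-x)$ belongs to $X$, and by monotonicity its cost is at most $\psi(g(x),h(\Delta_\pi-x))$.

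Conversely, let $\sigma\in X$. Then $(E(\sigma),T(\sigma))\in Z_\pi$ for some $\pi\in\Pi$, so

$$E(\sigma)\ge\alpha_\pi,\qquad T(\sigma)\ge\beta_\pi,\qquad E(\sigma)+T(\sigma)\ge\Delta_\pi.$$

The number $x:=\min\{E(\sigma),\Delta_\pi-\beta_\pi\}$ lies in $[\alpha_\pi,\Delta_\pi-\beta_\pi]$ and satisfies $x\le E(\sigma)$ and $\Delta_\pi-x\le T(\sigma)$. Hence $f(\sigma)\ge\psi(g(x),h(\Delta_\pi-x))$.

These two comparisons give (11) and the remaining assertions. □

The theorem leads to the following procedure.

**Step 1** Compute $\Pi$. If it is empty, stop; no feasible schedule exists.

**Step 2** For each $\pi\in\Pi$ solve the one-dimensional problem in (11), and keep a best pair $(\pi,x^*)$.

**Step 3** Return $\sigma(\pi,x^*,\Delta_\pi-x^*)$.

If $g$, $h$ and $\psi$ are lower semicontinuous, then so are the functions minimized in Step 2 [FV90, Lemma 9], and their minima exist. For the objectives $uE+vT$ and $\max\{uE,vT\}$ with rational $u,v\ge0$, Step 2 is elementary. The whole procedure is then polynomial whenever $k_1=O(\log n)$. Some assumption on the objective is needed for this conclusion, since Hoogeveen [Hoo96] proved his problem NP-hard for arbitrary nondecreasing objectives.

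Theorem 9 contains the theorem of Example 1. If $\rho_j=-\infty$ and $\delta_j=+\infty$, then $\alpha_\pi=\beta_\pi=0$, and $\gamma_\pi$ is the least maximum lateness of $\pi$ under release times $r_j$. A member of $\Pi$ with least $\Delta_\pi$ then has $Z_\pi=Z$ and $\Delta_\pi=\max\{0,\Delta\}$, and a single minimization remains.

The promptness and lateness criteria of Example 2 are handled by the same proofs. One replaces $\mathbb R_+^2$ by $\mathbb R^2$ and omits the zeros in the definitions of $\alpha_\pi$ and $\beta_\pi$, which may then be $-\infty$.

Feasibility can be tested much faster when no job 1-encloses another, as under (3) with a common hard window. In that case (7) forces $\mu_j=m_j$. By (8), we need only consider prefixes that arise from the first $t$ jobs of the midpoint order by at most one exchange. There are $O(n^3)$ such sets. Those containing a job beyond position $t+1$ have at most two extensions by one job within the family, and the other $O(n^2)$ have at most $n$. Computing the earliest completion time of each set therefore tests a point $(x,y)$ in $O(n^3)$ operations. The integer $\Delta$ lies between $\max_j(r_j-d_j)$ and that number plus $p(N)$, so bisection solves $1|r_j|L_{\max}$ on this class in $O(n^3\log p(N))$ operations.

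We close by examining the limits of Theorem 9. Unless P = NP, definition (2) cannot exempt two lengths instead of one, because sequencing within windows is NP-complete for two non-unit lengths [EW14]. The last theorem shows that $c=1$ is the exact boundary of polynomial solvability, and that the exponent for $c>1$ is nearly optimal.

We use a theorem of Marx [Mar10]; see also [KMPS23, Theorem 1.4]. Under the Exponential Time Hypothesis (ETH), binary constraint satisfaction with $m$ constraints over a domain of size $\nu$ cannot be decided in time $\varphi(m)\nu^{o(m/\log m)}$ for any computable $\varphi$. The pairing of jobs in part (a) is in the spirit of the even-odd partition problem of [GTW88].

**Theorem 10** *Fix a rational $c>1$. Consider instances with $\rho_j=-\infty$ and $\delta_j=+\infty$ in which no job $c$-encloses another, and the question whether some schedule has $E(\sigma)=T(\sigma)=0$.*

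*(a) The question is NP-hard, even if $d_j-r_j\le2cp_j$ for all $j$.*

*(b) Under ETH it cannot be decided in time $\varphi(q)\,U^{o(\log q/\log\log q)}$ for any computable $\varphi$, where $U:=n+\max_j\max\{p_j,|r_j|,|d_j|\}$. In particular, under ETH it has no pseudopolynomial algorithm.*

**Proof** Call a schedule *punctual* if $E(\sigma)=T(\sigma)=0$. Fix an integer $M\ge4$ with $(M/(M-1))^2\le c$. For a positive integer $W$, chosen separately in each part, put $t_0:=0$ and $t_i:=W(M+M^2+\dots+M^i)$. For $i\ge1$,

$$t_i+W<\frac{M}{M-1}WM^i\le\min\{c,2\}\,(WM^i-W).\tag{12}$$

(a) Take an instance $u_1,\dots,u_m$ of Partition with sum $2B$, and let $W:=2B+1$. Create a job of length 1 with window $[0,1]$. For each level $i=1,\dots,m$ create two jobs, of lengths $WM^i$ and $WM^i+u_i$, both with window $[-t_i-B,\ t_i+B+1]$. By (12), $d_j-r_j\le2cp_j$ for every job, which also rules out $c$-enclosure.

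All windows lie in the window of level $m$, whose length is the total processing time. In a punctual schedule the jobs before time 0 therefore have total length $t_m+B$. Reducing modulo $W$ shows that the $u_i$ occurring among them sum to $B$.

Conversely, suppose that a subset of the $u_i$ sums to $B$. Put one job of each level on each side of $[0,1]$, with the longer one on the left exactly when $u_i$ is in the subset. Pack the jobs outwards in increasing order of level. Each job of level $i$ then lies within distance $t_i+B$ of $[0,1]$, so the schedule is punctual.

(b) Take binary constraints $e=0,\dots,m-1$ over the domain $\{1,\dots,\nu\}$, each with a nonempty list of allowed pairs. By repeating pairs, give each list exactly $H:=\nu^2+1$ entries. A *selection* chooses an entry $z_e\in\{1,\dots,H\}$ for each $e$, and so gives a value to each of the $2m$ occurrences of variables.

Arrange the occurrences of each variable in a cycle, and require each value to be at least the next. This gives inequalities $v_l\ge v'_l$ for $l=1,\dots,2m$, which all hold exactly when the selection is a solution. For each $l$, form the terms $v_l$ and $-v'_l$, of *class* $2l-1$, and the terms $-v_l$ and $v'_l$, of class $2l$. A selection is then a solution if and only if

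$$\text{the terms of classes }1,\dots,l\text{ have nonnegative sum for every }l<4m.\tag{13}$$

Each constraint $e$ supplies eight terms. We write them as $\chi_{e,s}(z_e)$ for $s=0,\dots,7$. They satisfy $|\chi_{e,s}(z)|\le\nu$ and $\sum_s\chi_{e,s}(z)=0$.

Let $\omega_0(z):=z(1-H^7)$ and $\omega_s(z):=z(H^s-H^{s-1})$ for $1\le s\le7$, so that $|\omega_s(z)|<H^8$. For $y_0,\dots,y_7\in\{1,\dots,H\}$ and $y_8:=y_0$,

$$\sum_s\omega_s(y_s)=\sum_s(y_s-y_{s+1})H^s.\tag{14}$$

Since $|y_s-y_{s+1}|<H$, this vanishes exactly when all $y_s$ are equal.

Put $V:=16mH^8$ and $W:=8mV(\nu+1)$. We create two kinds of jobs.

- For $e=0,\dots,m$ there is a *separator* of level $i=9e+1$, with length $WM^i$ and window $[-t_i,-t_{i-1}]$.
- For each constraint $e$, each $s$ and each $z\in\{1,\dots,H\}$ there is a job $(e,s,z)$ of level $i=9e+s+2$. Its class is that of $\chi_{e,s}$, and its target start time is $-t_i-W$. Its length is $WM^i$ plus the *excess* $V\chi_{e,s}(z)+\omega_s(z)$.

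Each excess has absolute value less than $W/(8m)$. Let $G_l$ be the total length of the jobs of classes $1,\dots,l$, minus the sum of $WM^i$ over the $2l$ levels of these classes. The jobs of class $l$ have due date $G_l+V/2$ if $l<4m$, and $G_{4m}$ if $l=4m$. Each class adds more than $W$ to $G_l$, so these due dates are positive and increasing.

By (12), $r_j+cp_j>0$ for every job. All target start times are negative, so no job $c$-encloses another. Moreover $q=M^{9m}$ and $U\le2^{O(m)}\nu^{O(1)}$. By Marx's theorem it remains to show that a punctual schedule exists exactly when the constraints have a solution.

Consider a punctual schedule. All windows lie in $[-t_{9m+1},G_{4m}]$, whose length is the total processing time, so this interval has no idle time. The separator of level 1 ends at time 0. Call a job $(e,s,z)$ *advanced* if it runs before time 0.

By (12), each level has at most one advanced job. Each of the $8m$ levels without a separator has at least one, since otherwise the work done before time 0 would be less than $t_{9m+1}-WM+W$.

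An advanced job of level below $9e+1$ follows the separator of level $9e+1$, because its target start time is later than that separator's start. An advanced job of higher level precedes that separator, because its length exceeds $t_{9e}$. Hence the eight advanced jobs of constraint $e$ exactly fill the gap between the separators of levels $9e+10$ and $9e+1$, and their excesses sum to zero. Their $\omega$-terms thus sum to a multiple of $V$ of absolute value less than $V$, that is, to zero. By (14) these eight jobs have a common entry $z_e$. So the advanced jobs come from a selection.

Conversely, the jobs $(e,s,z_e)$ of any selection can be advanced. Run them and the separators from time $-t_{9m+1}$, in decreasing order of level and without idle time. The excesses of each constraint cancel, so the separators occupy their windows. The job of level $i$ starts within $W$ of $-t_i$, and so is not early.

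Finally, fix a selection and advance its jobs. The remaining jobs are all available at time 0, so they can meet their due dates exactly when they do so in order of class. Those of classes $1,\dots,l$ have total length $G_l$ minus the total excess of the advanced jobs of these classes. The last due date is therefore met, and the others are met exactly when this total excess is at least $-V/2$ for every $l<4m$. The $\omega$-terms contribute less than $V/2$ in absolute value, so this condition is equivalent to (13). □
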